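# Regret in Additive Gaussian Process Bandits via Anchored Confidence Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Additive models let Bayesian optimisation treat a $D$-dimensional problem one small group of coordinates at a time. Kandasamy, Schneider and Póczos (2015) state two main theorems for such models: a bound on the information gain, and a regret bound for their algorithm Add-GP-UCB. They later reported an error in the proof of the second. We show that the regret theorem is false as stated, so it has no proof, simple or otherwise. Add-GP-UCB can incur linear regret, even with squared exponential and Matérn kernels. We then change the query rule, still solving only low dimensional problems, and give a short proof of the claimed inequality with the same leading constant. The information gain theorem is true, and we prove a stronger form of it from Hadamard's inequality and Taylor's formula.

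## 1 Introduction

Suppose an expensive function of $D$ variables is a sum of $M$ unknown components, each depending on its own group of at most $d$ variables. Kandasamy et al. (2015), henceforth KSP, put an independent Gaussian process (GP) prior on each component. Their algorithm Add-GP-UCB maximises one upper confidence bound per group and queries the concatenation of the maximisers. They claim a cumulative regret of $O(\sqrt{D\gamma_T T\log T})$, where the information gain $\gamma_T$ is linear in $D$.

A result of this kind faces two difficulties. **The first is to bound $\gamma_T$.** Existing arguments use eigenvalue asymptotics or approximation theory in function spaces. **The second is that only the sum is observed.** A component can remain uncertain at a point that has been queried many times, so its confidence width cannot be charged to $\gamma_T$. This is where KSP acknowledge an error.

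**Our contributions** are as follows.

1. We prove KSP's information gain theorem at full strength, with a smaller Matérn exponent, by one elementary argument for both kernels (Theorem 3).
2. We disprove their regret theorem. No choice of the exploration parameter rescues it (Theorem 4).
3. We prove their regret inequality for a modified algorithm that solves $2M$ problems of dimension at most $d$ per round (Theorem 5). This is a theorem about the modified algorithm, not about Add-GP-UCB.

## 2 Related Work

The analysis of GP-UCB through a discretisation, a union bound and a sum of posterior variances is due to Srinivas et al. (2010). We keep that outline, together with KSP's idea of discretising each group separately. Wang and Jegelka (2017) and Rolland et al. (2018) note the gap in KSP's proof and leave the regret of their own additive methods open. The acquisitions of Hoang et al. (2018) and Bardou et al. (2023) reduce to that of Add-GP-UCB on disjoint groups, so Theorem 4 bears on them too. We know of no earlier counterexample to the regret theorem itself.

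The closest positive results concern Thompson sampling, which also separates over groups. Mutný and Krause (2018) obtain a no-regret method for additive models using quadrature Fourier features. Russo and Van Roy (2014) bound the expected Bayesian regret. The high probability version of Takeno and Iwazaki (2026) has a factor $\delta^{-1/2}$ in its leading term, whereas the leading term claimed by KSP depends on $\delta$ through $\sqrt{\log(1/\delta)}$.

For the information gain, the shortest route we know reduces a sum of kernels to its summands (Krause and Ong, 2011) and then invokes a single-kernel bound, which carries the difficulty. Srinivas et al. derive such bounds from operator spectra. Vakili et al. (2021) split the kernel into a low rank part and a small remainder, assuming uniformly bounded eigenfunctions. Janz et al. (2026) remove that assumption and obtain sharp rates, using sampling inequalities for the Matérn kernel and Chebyshev expansions for the squared exponential (SE) kernel. We borrow the low rank splitting but need none of these tools. The rates of Janz et al. are better than ours by at most logarithmic factors, so our contribution here is the proof alone.

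Our query rule combines known devices. Non-identifiability of additive GP components is a familiar issue (Lu et al., 2022), and anchoring is a standard way to fix a decomposition (Kuo et al., 2010). Pairing a leading action with a challenger that is optimistic about their difference comes from duelling bandits (Bengs et al., 2022; Verma et al., 2025). The final step is greedy vector balancing (Alon and Spencer, 2016, §2.4).

| | SE | Matérn |
|---|---|---|
| Add-GP-UCB, as claimed | $\sqrt{d^dD^2T(\log T)^{d+2}}$ | $2^dD\,T^{\frac{\nu+d(d+1)}{2\nu+d(d+1)}}\log T$ |
| Add-GP-UCB, in the setting of Theorem 4 | $\Omega(T)$ | $\Omega(T)$ |
| Algorithm 1 | $D\sqrt{T(\log T)^{d+2}}$ | $D\,T^{\frac{\nu+d}{2\nu+d}}\log T$ |

*Table 1. Orders of cumulative regret.*

Section 3 fixes the model and Section 4 gives the algorithm and the theorems. Appendix A contains one standard lemma, and Appendix B contains the proofs.

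## 3 Problem Statement & Set up

The goal is to maximise $f$ over $\mathcal X=[0,1]^D$. In round $t$ we choose $x_t$ and observe $y_t=f(x_t)+\epsilon_t$, with independent noise $\epsilon_t\sim\mathcal N(0,\eta^2)$. For a maximiser $x_*$, the instantaneous, cumulative and simple regrets are
$$r_t=f(x_*)-f(x_t),\qquad R_T=\sum_{t\le T}r_t,\qquad S_T=\min_{t\le T}r_t\le R_T/T .$$

**Structural assumption.** As in KSP,
$$f(x)=\sum_{j=1}^M f^{(j)}(x^{(j)}),$$
where the $x^{(j)}\in\mathcal X^{(j)}=[0,1]^{d_j}$ are known disjoint groups of coordinates with $1\le d_j\le d$. The components $f^{(j)}\sim\mathcal{GP}(0,\kappa^{(j)})$ are independent, so $f$ has kernel $\kappa=\sum_j\kappa^{(j)}$. KSP normalise $\kappa(x,x)=1$, and we require only $\kappa(x,x)\le1$. When quoting orders of regret we follow them in taking $D\asymp dM$ and suppressing $\log D$.

Two easy repairs of their theorem suggest themselves. One is to run GP-UCB with the kernel $\kappa$, but this needs a $D$-dimensional search in every round. The other is to give Add-GP-UCB a larger exploration parameter, and Theorem 4 shows that this fails.

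## 4 Algorithm

### 4.1 Inference on Additive GPs

Let $\mathcal D_t$ be the first $t$ queries and observations. Put $Y=(y_s)_{s\le t}$, $K_t=(\kappa(x_s,x_{s'}))_{s,s'\le t}$, $A=K_t+\eta^2I$ and $k_j(v)=(\kappa^{(j)}(v,x_s^{(j)}))_{s\le t}$. Given $\mathcal D_t$, the components are jointly Gaussian, with means and covariances
$$
\begin{aligned}
\mu_t^{(j)}(v)&=k_j(v)^\top A^{-1}Y,\\
\operatorname{Cov}\big(f^{(i)}(v),f^{(j)}(v')\mid\mathcal D_t\big)&=\mathbb 1_{\{i=j\}}\,\kappa^{(j)}(v,v')-k_i(v)^\top A^{-1}k_j(v').
\end{aligned}\tag{1}
$$
We write $\sigma_t^{(j)}$ for the posterior standard deviation of $f^{(j)}$, and $\mu_t,\sigma_t$ for the posterior mean and standard deviation of $f$.

Within round $t$, the symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ denote covariance and standard deviation given $\mathcal D_{t-1}$. All choices in that round are functions of $\mathcal D_{t-1}$. If an optimiser uses independent randomness, we condition on it.

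### 4.2 The Anchored Algorithm

Add-GP-UCB starts with no data and selects
$$x_t^{(j)}\in\operatorname*{argmax}_{v\in\mathcal X^{(j)}}\ \mu_{t-1}^{(j)}(v)+\sqrt{\beta_t}\,\sigma_{t-1}^{(j)}(v).\tag{2}$$
For a failure probability $\delta\in(0,1)$, KSP take
$$\beta_t=2\log\frac{M\pi^2t^2}{2\delta}+2d\log(Dt^3).\tag{3}$$

We apply the idea of (2) to a different decomposition of $f$. Given an anchor $z\in\mathcal X$, let
$$g^{(j)}(v)=f^{(j)}(v)-f^{(j)}(z^{(j)})+\frac{f(z)}{M}.$$
Then $f(x)=\sum_jg^{(j)}(x^{(j)})$. Unlike $f^{(j)}(v)$, the quantity $g^{(j)}(v)$ is always determined by $f$: its first two terms give the change in $f$ when group $j$ of $z$ is moved to $v$. With $\lambda_t=\frac23\sqrt{\beta_t}$, our acquisition is
$$\psi_t(x)=\sum_{j=1}^M\Big(\mu_{t-1}^{(j)}(x^{(j)})+\lambda_t\|g^{(j)}(x^{(j)})\|\Big).$$

> **Algorithm 1.** For $t=1,2,\dots$
>
> 1. Choose the anchor $z$ by maximising $\mu_{t-1}$, group by group.
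> 2. Choose $u$ by maximising $\psi_t$, group by group.
> 3. Put $\Delta_j=f^{(j)}(u^{(j)})-f^{(j)}(z^{(j)})$ and $W_0=f(u)+f(z)$. For $j=1,\dots,M$:
>    - if $\langle W_{j-1},\Delta_j\rangle\ge0$, set $x_t^{(j)}=u^{(j)}$ and $W_j=W_{j-1}+\Delta_j$;
>    - otherwise set $x_t^{(j)}=z^{(j)}$ and $W_j=W_{j-1}-\Delta_j$.
> 4. Query $x_t$ and update the posterior.

The variables $g^{(j)}$, $\Delta_j$ and $W_j$ are not observed. The algorithm uses only their posterior covariances, which (1) provides. Coordinates that belong to no group are set arbitrarily.

The maximisations may be inexact. The *optimisation error* of round $t$ is $\zeta_t'+\zeta_t''$, where $\zeta_t'=\max\mu_{t-1}-\mu_{t-1}(z)$ and $\zeta_t''=\max\psi_t-\psi_t(u)$.

### 4.3 Main Theoretical Results

We use KSP's smoothness assumption and their measure of complexity.

**Assumption 1.** Each $\kappa^{(j)}(\cdot,v)$ is $L$-Lipschitz. There are $a,b>0$ such that, for every group $j$, every coordinate $i$ in it and every $J>0$,
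$$\mathbb P\Big(\sup_v|\partial_if^{(j)}(v)|>J\Big)\le ae^{-(J/b)^2}.$$

We may take $a\ge1$. The assumption holds for SE kernels and for Matérn kernels with $\nu>2$ (Ghosal and Roy, 2006; Srinivas et al., 2010).

**Definition 2.** The maximum information gain is
$$\gamma_T=\sup_{x_1,\dots,x_T\in\mathcal X}\tfrac12\log\det(I+\eta^{-2}K_T).$$

The quantity maximised is the mutual information between the function values and their noisy observations. By continuity, allowing repeated points does not change the supremum.

**Theorem 3.** *Let $\kappa^{(j)}$ have variance $s_j$ and bandwidth $h_j\ge h>0$, where $\sum_js_j\le1$. For all $T$ beyond a threshold depending only on $d,h,\eta$ (and $\nu$):*

1. *if the $\kappa^{(j)}$ are SE kernels, then $\gamma_T\le M(\log T)^{d+1}$;*
2. *if they are Matérn kernels of smoothness $\nu>0$, then $\gamma_T\le M\,T^{d/(2\nu+d)}\log T$.*

Since $M\le D$, this implies KSP's first main theorem, whose bounds are $O(Dd^d(\log T)^{d+1})$ and $O\big(D2^dT^{\frac{d(d+1)}{2\nu+d(d+1)}}\log T\big)$. The proof, in Appendix B.1, writes each kernel as an average of sinusoids and replaces the slow ones by polynomials.

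KSP's second main theorem concerns Add-GP-UCB under Assumption 1, with $\beta_t$ as in (3) and optimisation error at most $\zeta_0t^{-1/2}$. It asserts that, with probability greater than $1-\delta$,
$$R_T\le\sqrt{8C_1\beta_TMT\gamma_T}+2\zeta_0\sqrt T+C_2\qquad\text{for all }T\ge1.\tag{$\star$}$$
Here $C_1=1/\log(1+\eta^{-2})$, and $C_2$ depends on $a,b,D,\delta,L,\eta$.

**Theorem 4.** *Take $M\ge2$ groups of size $d$, with $D=Md$ and $\kappa^{(j)}=k/M$ for every $j$. Run (2) with exact maximisation and any fixed sequence $\beta_t>0$, in either of the following settings.*

- *(a) $k$ is an SE or Matérn ($\nu>2$) kernel of variance one, and all groups break ties by the same deterministic rule.*
- *(b) $d=1$, $k(v,v')=vv'$, and ties are broken arbitrarily.*

*Then there is a random variable $G\ge0$ with $\mathbb P(G>0)\ge1-2^{1-M}$ such that, almost surely, $S_T\ge G$ and $R_T\ge GT$ for all $T$. Consequently KSP's regret theorem fails for every $\delta\le1-2^{1-M}$, whatever the values of $C_2$ and $\zeta_0$.*

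The reason, given in Appendix B.2, is that identical groups make identical choices forever. Setting (a) has KSP's own kernels and the normalisation $\kappa(x,x)=1$. Setting (b) shows that no convention about ties can save the general statement.

**Theorem 5.** *Let Assumption 1 hold and fix $\delta\in(0,1)$. Run Algorithm 1 with $\beta_t$ as in (3) and optimisation error at most $\zeta_0t^{-1/2}$ in round $t$. Then $(\star)$ holds with probability greater than $1-\delta$, with*
$$C_2=10\,Db\,(1+2D/\delta)\sqrt{\log(2aD/\delta)} .$$

In KSP's notation this gives $R_T\in O(\sqrt{D\gamma_TT\log T})$ and $S_T\in O(\sqrt{D\gamma_T\log T/T})$. With Theorem 3 it yields the last row of Table 1.

The proof is in Appendix B.3. Its one new ingredient is that step 3 makes the variance of $f(x_t)$ at least a quarter of the total variance of the $g^{(j)}(u^{(j)})$. It needs no smoothness of the posterior mean and does not use $L$.

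### 4.4 Practical Considerations

**Cost.** Algorithm 1 makes one query and solves $2M$ groupwise problems per round, where Add-GP-UCB solves $M$. Once $A^{-1}$ and the anchor terms are stored, evaluating one summand of $\psi_t$ takes $O(t)$ kernel evaluations and $O(t^2)$ arithmetic operations, as for (2). Step 3 takes $O(Mt^2)$ operations.

**Choice of $\lambda_t$.** The factor $2/3$ serves only to reproduce the leading constant of $(\star)$. Taking $\lambda_t=\sqrt{\beta_t}$ multiplies the leading term by $1+1/(2\sqrt M)$ and reduces $C_2$ to $b\sqrt{\log(2aD/\delta)}$; see Remark 8.

## 5 Conclusion

**Summary.** KSP's information gain theorem has an elementary proof. Their regret theorem is false for Add-GP-UCB. Its inequality does hold once the components are anchored and the query is a suitable mixture of the anchor and the optimistic point.

**Future Work.** Theorem 4 does not cover the randomly initialised variant used in KSP's experiments, and we make no claim about its regret or about empirical performance. Our mixing step relies on disjoint groups, so overlapping groups would need a further idea.

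## References

- Alon, N. and Spencer, J. (2016). *The Probabilistic Method*, 4th ed. Wiley.
- Bardou, A., Thiran, P. and Begin, T. (2023). Relaxing the additivity constraints in decentralized no-regret high-dimensional Bayesian optimization. arXiv:2305.19838.
- Bengs, V., Saha, A. and Hüllermeier, E. (2022). Stochastic contextual dueling bandits under linear stochastic transitivity models. *ICML*.
- Ghosal, S. and Roy, A. (2006). Posterior consistency of Gaussian process prior for nonparametric binary regression. *Ann. Statist.* 34.
- Hoang, T. N., Hoang, Q. M., Ouyang, R. and Low, K. H. (2018). Decentralized high-dimensional Bayesian optimization with factor graphs. *AAAI*.
- Janz, D., Akhavan, A. and Tsybakov, A. B. (2026). Maximum effective dimension and information gain. arXiv:2608.24450.
- Kandasamy, K., Schneider, J. and Póczos, B. (2015). High dimensional Bayesian optimisation and bandits via additive models. *ICML*; arXiv:1503.01673.
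- Kim, J. and Pollard, D. (1990). Cube root asymptotics. *Ann. Statist.* 18.
- Krause, A. and Ong, C. S. (2011). Contextual Gaussian process bandit optimization. *NIPS*.
- Kuo, F., Sloan, I., Wasilkowski, G. and Woźniakowski, H. (2010). On decompositions of multivariate functions. *Math. Comp.* 79.
- Lu, X., Boukouvalas, A. and Hensman, J. (2022). Additive Gaussian processes revisited. *ICML*.
- Mutný, M. and Krause, A. (2018). Efficient high dimensional Bayesian optimization with additivity and quadrature Fourier features. *NeurIPS*.
- Rasmussen, C. E. and Williams, C. K. I. (2006). *Gaussian Processes for Machine Learning*. MIT Press.
- Rolland, P., Scarlett, J., Bogunovic, I. and Cevher, V. (2018). High-dimensional Bayesian optimization via additive models with overlapping groups. *AISTATS*.
- Russo, D. and Van Roy, B. (2014). Learning to optimize via posterior sampling. *Math. Oper. Res.* 39.
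- Srinivas, N., Krause, A., Kakade, S. and Seeger, M. (2010). Gaussian process optimization in the bandit setting: no regret and experimental design. *ICML*.
- Takeno, S. and Iwazaki, S. (2026). On regret bounds of Thompson sampling for Bayesian optimization. arXiv:2603.09276.
- Vakili, S., Khezeli, K. and Picheny, V. (2021). On information gain and regret bounds in Gaussian process bandits. *AISTATS*.
- Verma, A., Dai, Z., Lin, X., Jaillet, P. and Low, B. K. H. (2025). Neural dueling bandits. *ICLR*.
- Wang, Z. and Jegelka, S. (2017). Max-value entropy search for efficient Bayesian optimization. *ICML*.

## A Some Auxiliary Material

The following lemma is due to Srinivas et al. (2010). We include its proof.

**Lemma 6.** *For any queries, $\sum_{t\le T}\sigma_{t-1}(x_t)\le\sqrt{2C_1T\gamma_T}$.*

*Proof.* Successive Schur complements give
$$\det(I+\eta^{-2}K_T)=\prod_{t\le T}\big(1+\eta^{-2}\sigma_{t-1}^2(x_t)\big).$$
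By concavity, $s\le C_1\log(1+\eta^{-2}s)$ for $s\in[0,1]$. Since $\sigma_{t-1}^2\le1$, we get $\sum_{t\le T}\sigma_{t-1}^2(x_t)\le2C_1\gamma_T$. Cauchy–Schwarz finishes the proof. ∎

## B Proofs of Results in Section 4.3

### B.1 Bounding the Information Gain

*Proof of Theorem 3.* Both kernels have the form $\kappa^{(j)}(v,v')=s_j\,\mathbb E\,e^{\mathrm i\,\omega_j\cdot(v-v')}$ for a random frequency $\omega_j\in\mathbb R^{d_j}$. For the SE kernel, $\omega_j\sim\mathcal N(0,h_j^{-2}I)$. For the Matérn kernel, $\omega_j$ has density proportional to $(2\nu/h_j^2+\|\omega\|_2^2)^{-\nu-d_j/2}$ (Rasmussen and Williams, 2006, §4.2.1). Hence, for any $x_1,\dots,x_T$,
$$K_T=\sum_js_j\,\mathbb E[w_jw_j^*],\qquad w_j=\big(e^{\mathrm i\,\omega_j\cdot x_t^{(j)}}\big)_{t\le T}\in\mathbb C^T .$$

Fix an integer $n\ge1$. Evaluate at $x_1,\dots,x_T$ each monomial of degree less than $n$ in the variables of a single group, and let $V\subset\mathbb C^T$ be the span of the resulting vectors. Then $\dim V\le Mn^d$. For real $\theta$ with $|\theta|\le n/e^2$, Taylor's formula and $n!\ge(n/e)^n$ give
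$$\Big|e^{\mathrm i\theta}-\sum_{m<n}\frac{(\mathrm i\theta)^m}{m!}\Big|\le\frac{|\theta|^n}{n!}\le e^{-n}.$$
So $\operatorname{dist}(w_j,V)^2\le Te^{-2n}$ whenever $\|\omega_j\|_1\le n/e^2$. In every case $\operatorname{dist}(w_j,V)^2\le\|w_j\|_2^2=T$. Therefore
$$\mathbb E\operatorname{dist}(w_j,V)^2\le T\varepsilon_n,\qquad\varepsilon_n:=e^{-2n}+\max_j\mathbb P\big(\|\omega_j\|_1>n/e^2\big).$$

Take an orthonormal basis $(q_m)$ of $\mathbb C^T$ consisting of vectors in $V$ and vectors in $V^\perp$. Each $q_m\in V$ satisfies $q_m^*K_Tq_m\le\operatorname{tr}K_T\le T$. The others satisfy
$$\sum_{q_m\in V^\perp}q_m^*K_Tq_m=\sum_js_j\,\mathbb E\operatorname{dist}(w_j,V)^2\le T\varepsilon_n .$$
By Hadamard's inequality, the determinant of a positive definite matrix is at most the product of its diagonal entries. Apply this to $I+\eta^{-2}K_T$ in the basis $(q_m)$, using $\log(1+s)\le s$ on $V^\perp$. Since the points were arbitrary,
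$$2\gamma_T\le Mn^d\log(1+\eta^{-2}T)+\eta^{-2}T\varepsilon_n.\tag{4}$$

For the SE kernel, Gaussian tails give $\varepsilon_n=O(e^{-2n})$, and we take $n=\lceil\log T\rceil$. For the Matérn kernel, integrating the density in polar coordinates gives $\varepsilon_n=O(n^{-2\nu})$, and we take $n=\lceil T^{1/(2\nu+d)}\rceil$. In both cases $T\varepsilon_n=O(n^d)$, with constants depending only on $d,h,\nu$. Thus (4) gives $\gamma_T\le(\frac12+o(1))Mn^d\log T$ uniformly in $M$, which proves both parts. ∎

### B.2 Linear Regret of Add-GP-UCB

*Proof of Theorem 4.* Call $x$ *diagonal* if $x^{(1)}=\dots=x^{(M)}$.

**All queries are diagonal.** Suppose $x_1,\dots,x_{t-1}$ are diagonal, which is vacuous for $t=1$. Then $k_j(v)$ in (1) does not depend on $j$, so all groups maximise the same function in (2). In setting (a) they return the same point, and $x_t$ is diagonal.

In setting (b), $f^{(j)}(v)=\theta_jv$ with $\theta_j\sim\mathcal N(0,1/M)$, and the common acquisition has the form $v\mapsto c_tv$. We show inductively that $c_t\ne0$ almost surely, so that the maximiser is unique and $x_t\in\{\mathbf 0,\mathbf 1\}$. First, $c_1=\sqrt{\beta_1/M}>0$, so $x_1=\mathbf 1$. For $t>1$, let $Q=\{s<t:x_s=\mathbf 1\}$, which contains $1$. By (1),
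$$c_t=\frac{\sum_{s\in Q}(f(\mathbf 1)+\epsilon_s)}{M(|Q|+\eta^2)}+\big(\text{a number determined by $t$ and $|Q|$}\big).$$
For each of the finitely many possible sets $Q$, the right side is a non-degenerate Gaussian variable. Hence $\mathbb P(c_t=0)=0$.

**The diagonal usually misses the optimum.** Put
$$G=\sum_j\max_vf^{(j)}(v)-\max_v\sum_jf^{(j)}(v)\ \ge0 .$$
Every diagonal query has regret at least $G$, and $G=0$ only if the components have a common maximiser.

A Gaussian process with continuous paths on a compact metric space, whose increments between distinct points have positive variance, almost surely has a unique maximiser (Kim and Pollard, 1990, Lemma 2.6). This applies to $f^{(1)}$ in both settings. Condition on $f^{(1)}$, let $v_1$ be its maximiser, and fix $v_2\ne v_1$. If $G=0$, then $f^{(j)}(v_1)-f^{(j)}(v_2)\ge0$ for $j=2,\dots,M$. These differences are independent, centred, non-degenerate Gaussians, so $\mathbb P(G=0)\le2^{1-M}$.

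**The claimed bound fails.** Assumption 1 holds in setting (a), as noted in Section 4.3. In setting (b) it holds with $L=1$, $a=2$ and $b=\sqrt2$. With $\beta_t$ as in (3), the right side of $(\star)$ is $o(T)$. In (a) this follows from Theorem 3. In (b), $K_T$ has rank at most $M$ and trace at most $T$, so $2\gamma_T\le M\log(1+\eta^{-2}T)$. Thus $(\star)$ fails almost surely on $\{G>0\}$, and holds with probability at most $2^{1-M}\le1-\delta$. ∎

### B.3 Rates on the Anchored Algorithm

**Lemma 7.** *In every round of Algorithm 1,*
$$\max_{x\in\mathcal X}\psi_t(x)\le\mu_{t-1}(x_t)+2\lambda_t\sqrt M\,\sigma_{t-1}(x_t)+\zeta_t'+\zeta_t''.$$

*Proof.* The choice of signs in step 3 gives $\|W_j\|^2\ge\|W_{j-1}\|^2+\|\Delta_j\|^2$. Also $W_M=2f(x_t)$, so
$$\|f(u)+f(z)\|^2+\sum_j\|\Delta_j\|^2\le4\sigma_{t-1}^2(x_t).$$
We have $g^{(j)}(u^{(j)})=\Delta_j+f(z)/M$ and $\sum_j\Delta_j=f(u)-f(z)$. Expanding the squares,
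$$\sum_j\|g^{(j)}(u^{(j)})\|^2=\sum_j\|\Delta_j\|^2+\frac{2\langle f(u),f(z)\rangle-\|f(z)\|^2}{M}\le4\sigma_{t-1}^2(x_t),$$
because the fraction is at most $\|f(u)+f(z)\|^2$. By Cauchy–Schwarz,
$$\max\psi_t-\zeta_t''=\psi_t(u)\le\mu_{t-1}(u)+2\lambda_t\sqrt M\,\sigma_{t-1}(x_t).$$
Finally, in every group where $x_t$ differs from $u$ it equals $z$. Hence
$$\mu_{t-1}(u)-\mu_{t-1}(x_t)\le\sum_j\Big(\max\mu_{t-1}^{(j)}-\mu_{t-1}^{(j)}(z^{(j)})\Big)=\zeta_t'.\qquad∎$$

*Proof of Theorem 5.* Let $J=b\sqrt{\log(2aD/\delta)}$. By Assumption 1 and a union bound over the coordinates, with probability at least $1-\delta/2$,
$$|f(x)-f(x')|\le DJ\|x-x'\|_\infty\qquad\text{for all }x,x'\in\mathcal X.\tag{5}$$

In round $t$, divide $[0,1]$ into $\tau_t=\lfloor t^{10/9}\rfloor$ equal intervals. A *grid point* of $\mathcal X$ or $\mathcal X^{(j)}$ is a point whose coordinates are midpoints of these intervals. Some grid point $\bar x$ satisfies $\|\bar x-x_*\|_\infty\le1/(2\tau_t)\le t^{-10/9}$.

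Call round $t$ *good* if $f(x_t)\ge\mu_{t-1}(x_t)-\lambda_t\sigma_{t-1}(x_t)$ and, for every $j$ and every grid point $v\in\mathcal X^{(j)}$,
$$g^{(j)}(v)\le\mathbb E\big[g^{(j)}(v)\mid\mathcal D_{t-1}\big]+\lambda_t\|g^{(j)}(v)\|.\tag{6}$$
Otherwise call it *bad*. There are at most $M\tau_t^d+1\le2M\tau_t^d$ inequalities here. Given $\mathcal D_{t-1}$, the points $z$ and $x_t$ are fixed, so each inequality concerns one Gaussian variable and fails with probability at most $\frac12e^{-\lambda_t^2/2}$. By (3), $\lambda_t^2/2=\frac29\beta_t\ge\frac{8+12d}{9}\log t$. Therefore
$$\mathbb P(\text{round $t$ is bad})\le M\tau_t^de^{-\lambda_t^2/2}\le Mt^{-(8+2d)/9}\le Dt^{-10/9}.\tag{7}$$
Since $\sum_tt^{-10/9}<10$, Markov's inequality shows that, with probability greater than $1-\delta/2$, there are at most $20D/\delta$ bad rounds in total. We work on the intersection of this event with (5), which has probability greater than $1-\delta$.

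A bad round has $r_t\le DJ$ by (5). In a good round, summing (6) over the groups of $\bar x$ gives $f(\bar x)\le\psi_t(\bar x)$. Lemma 7, the lower bound on $f(x_t)$ and (5) then give
$$r_t\le(2\sqrt M+1)\lambda_t\,\sigma_{t-1}(x_t)+\zeta_0t^{-1/2}+DJt^{-10/9}.$$
For $t\le T$ we have $(2\sqrt M+1)\lambda_t\le3\sqrt M\lambda_t\le2\sqrt{M\beta_T}$. Summing over $t\le T$, with Lemma 6 and $\sum_{t\le T}t^{-1/2}\le2\sqrt T$, we obtain for every $T$
$$R_T\le2\sqrt{M\beta_T}\,\sqrt{2C_1T\gamma_T}+2\zeta_0\sqrt T+10DJ+\frac{20D^2J}{\delta}.$$
This is $(\star)$ with the stated $C_2$. ∎

**Remark 8.** If $\lambda_t=\sqrt{\beta_t}$, run the same proof with $\tau_t=Dt^3$. The first bound in (7) becomes $2\delta/(\pi^2t^2)$, so with probability at least $1-\delta/3$ no round is bad. The discretisation errors $J/(2t^3)$ sum to less than $J$. The coefficient of $\sigma_{t-1}(x_t)$ is at most $(2\sqrt M+1)\sqrt{\beta_T}$. This proves the variant stated in Section 4.4.
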